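# Reduction of self-bounding functions with signed increments to independent sums, and a threshold for the lower tail

Claude

*Autonomous unpublished manuscript*

A function of independent random variables is called self-bounding when its leave-one-out increments lie in $[0,1]$ and add up to at most the function itself. Boucheron, Lugosi, and Massart [1] proved that such functions have Poisson-type tails. Hush and Scovel [8] allowed increments in $[-\alpha,1]$, which covers the Rademacher statistic and the error deviance. Other relaxations of the self-bounding condition were studied by McDiarmid and Reed [13], Maurer [11], Boucheron et al. [3], and Crowley and Esnaola [6]. For signed increments the closest work is that of Bousquet [5], who obtained Bennett's upper tail bound under an additional variance condition. Klein and Rio [9] treated both tails in the special case of suprema of empirical processes. Each of these results derives a bound of Bennett or Bernstein type from one particular hypothesis on the increments.

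Here we determine the best bound on the Laplace transform for *every* convex constraint on the conditional laws of the increments. For the upper tail, a sum of $n$ independent variables is always the worst case, and the increments need not be bounded. For the lower tail, with increments in $[-\alpha,1]$ and Laplace parameter $-t$, we prove the same when $T=(1+\alpha)t\le 1/2$ and the slope of the bound in the mean is at most $t/(1+e^T)$. We also show that the underlying inequality fails for every larger slope. Whether this slope suffices when $T>1/2$ is left open.

Throughout, $X_1,\dots,X_n$ are independent, $X=(X_1,\dots,X_n)$, and $X^{-i}$ omits $X_i$. We write $E_i$ for integration over $X_i$, and $E_S$ for integration over $X_S=(X_i)_{i\in S}$. The symbols $R$ and $R_i$ denote integrable functions of $X$ and $X^{-i}$. Put
$$\Delta_i=R-R_i,\qquad \Lambda(\lambda)=\log E[e^{\lambda(R-E(R))}],$$
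and let $\phi(u)=e^u-1-u$ and $h(u)=(1+u)\log(1+u)-u$. Bounds on the $\Delta_i$ are assumed to hold everywhere. Our point of departure is Theorem 3 of [8].

**Theorem 1 (Hush, Scovel)** *Let $\alpha\ge0$, $R\ge0$, $-\alpha\le\Delta_i\le1$ and $\sum\Delta_i\le R$. Put $V=E(R)+n\alpha$. Then*
$$P(R\ge E(R)+\epsilon)\le e^{-\frac{V}{1+\alpha}h(\epsilon/V)},\qquad P(R\le E(R)-\epsilon)\le e^{-\frac{V}{1+\alpha}h(-\epsilon/V)},$$
*the first for $\epsilon>0$ and the second for $0<\epsilon\le V$.*

The term $n\alpha$ is present however rare the negative increments are, and it is observed in [8] that the result can be weaker than McDiarmid's inequality [12]. The proof integrates a differential inequality in $\lambda$. Since the worst law of the increments generally changes with $\lambda$, we keep $\lambda$ fixed and vary the set of tilted coordinates instead.

For an integrable function $Z$ of $X$ define
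$$d_i=Z-E_iZ,\qquad \gamma_i=\log E_ie^{d_i}\ge0,\qquad \Gamma(Z)=\sum_i\gamma_i,\qquad J(Z)=Z-\sum_id_i .$$
When $Z$ is a sum of functions of single variables, $\Gamma(Z)=\log E[e^{Z-E(Z)}]$ and $J(Z)=E(Z)$.

We use two standard tools, for which see [4]. For a function $F$ on subsets of $[n]=\{1,\dots,n\}$, let $\partial_iF(S)=F(S\cup\{i\})-F(S\setminus\{i\})$. Let $F(s)$ be the average of $F(S)$ when each index belongs to $S$ independently with probability $s$. The Margulis–Russo formula says that
$$\sum_{i}\partial_iF(S)\ \text{ averages to }F'(s),\qquad \sum_{i\in S}\partial_iF(S)\ \text{ averages to }sF'(s).\tag{1}$$

Next let $f$ be a bounded positive probability density, and put $f^S=E[f\mid X_S]$ and $H(S)=E[f^S\log f^S]$. The functional $g\mapsto E_i[g\log g]-E_ig\log E_ig$ is convex, so $\partial_iH(S)$ increases with $S$ by Jensen's inequality. Adding the indices one at a time gives the inequalities of Han and Shearer,
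$$\sum_iH(\{i\})\le H([n])\le\sum_i\partial_iH([n]),\qquad H(s)\le sH([n]).\tag{2}$$
For the last one, average $H(S)\le\sum_{i\in S}\partial_iH([i])$.

Comparing expectations through the chain rule for entropy goes back to Marton [10], and entropies averaged over random subsets are used, for example, by Samorodnitsky [14]. When $a=0$, the first assertion below is the classical martingale bound, and the second is a relative of the exponential Efron–Stein inequality of [2].

**Lemma 1** *Let $Z$ be integrable, $a\ge0$, and $\Xi=\Gamma(Z)-aJ(Z)$. If $\Xi\le C$ almost surely, then*
$$\log E[e^{Z-E(Z)}]\le C+aE(Z).$$
*Without this assumption, for every $\theta>0$ and $c=1+1/(2\theta)$,*
$$c\log E[e^{(Z-E(Z))/c}]\le \theta^{-1}\log E[e^{\theta\Xi}]+aE(Z).$$

*Proof.* We may assume that the right side is finite, so that $\Xi$ and the $\gamma_i$ are integrable. Take $f$ and $H$ as above, and let $F(S)=E[f^SZ]$.

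Let $i\notin S$. The ratio $g=f^{S\cup\{i\}}/f^S$ is a probability density in $X_i$, so
$$E_i[gd_i]\le E_i[g\log g]+\gamma_i.$$
Multiplying by $f^S$ and integrating gives
$$\partial_iF(S)\le\partial_iH(S)+E[f^S\gamma_i].$$
This also holds for $i\in S$, because $\gamma_i$ does not depend on $X_i$. Moreover $E[f^Sd_i]$ equals $\partial_iF(S)$ for $i\in S$ and vanishes otherwise.

Let $f_s$ be the average of $f^S$. By (1),
$$F'(s)\le H'(s)+E[f_s\Gamma(Z)],\qquad E[f_sJ(Z)]=F(s)-sF'(s).$$
Therefore
$$(1+as)F'-aF\le H'+E[f_s\Xi].$$
The function $\omega(s)=(1+a)/(1+as)^2$ is a nonincreasing probability density on $[0,1]$. After multiplication by $\omega$, the left side is the derivative of $(1+a)F/(1+as)$. Integration by parts and (2) give
$$\int_0^1\omega H'\,ds-H([n])=-\int_0^1\omega'(s)\big(H(s)-sH([n])\big)\,ds\le0 .$$
Hence
$$E[fZ]-E[f\log f]\le(1+a)E(Z)+\int_0^1\omega(s)E[f_s\Xi]\,ds.\tag{3}$$

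If $\Xi\le C$, the integral is at most $C$. Choose $f$ proportional to $e^{\min(Z,k)}$. The left side of (3) is then at least $\log E[e^{\min(Z,k)}]$, and letting $k\to\infty$ proves the first assertion.

For the second, convexity and (2) give
$$\theta E[f_s\Xi]\le E[f_s\log f_s]+\log E[e^{\theta\Xi}]\le sE[f\log f]+\log E[e^{\theta\Xi}].$$
Insert this in (3), use $\int_0^1s\,\omega(s)\,ds\le1/2$, and choose $f$ proportional to $e^{\min(Z/c,k)}$. ∎

The lower tail corresponds to $a<0$. Then $\omega$ increases and (2) points the wrong way, so a different interpolation is needed.

**Lemma 2** *Let $0<T\le1/2$ and $0\le\kappa\le1/(1+e^T)$. Suppose that changing one variable changes $Z$ by at most $T$, and that $\Gamma(Z)+\kappa J(Z)\le C$ almost surely. Then*
$$\log E[e^{Z-E(Z)}]\le C-\kappa E(Z).$$

*Proof.* Put $Z_S=\log E_Se^Z$ and $L(S)=E(Z_S)$. Let $Q_S$ be the probability measure with density $e^{Z-Z_S}$. Under $Q_S$ the variables outside $S$ keep their original law.

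Fix $S$ and $i\notin S$, write $S'=S\cup\{i\}$, and condition on the variables outside $S'$. Put $x=X_i$ and $y=X_S$, and let $p$ denote integration against the original law of $x$. Under $Q_{S'}$, let $\pi$ be the law of $y$. Under this measure the conditional and marginal densities of $x$ with respect to $p$ are
$$\xi(x,y)=\frac{e^Z}{E_ie^Z},\qquad \rho(x)=\pi(\xi)=e^{Z_S-Z_{S'}} .$$
Both $\log\xi$ and $\log\rho$ oscillate by at most $T$ in $x$. In particular $\xi\le e^T$. Also
$$\gamma_i=-p(\log\xi),\qquad d_i=\log\xi+\gamma_i .$$
The quantity $\delta=-p(\log\rho)$ has expectation $\partial_iL(S)$ over the conditioning variables. We claim that, conditionally,
$$Q_{S'}[\gamma_i-\kappa d_i]\ge(1-\kappa)\delta-\kappa\,p(\rho\log\rho),\tag{4}$$
$$Q_S[\gamma_i-\kappa d_i]\ge\delta.\tag{5}$$

The left side of (4) is $\iint\Theta(\xi)\,dp\,d\pi$, where $\Theta(u)=-(1-\kappa)\log u-\kappa u\log u$. Since $u^2\Theta''(u)=1-\kappa-\kappa u\ge0$ on $(0,e^T]$, Jensen's inequality in $y$ proves (4).

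For (5), let $\pi_0$ be the law of $y$ under $Q_S$, and let $g(x,y)$ be the conditional density of $x$ under $Q_S$. Because $dQ_{S'}/dQ_S=\rho$, we have $\xi=\rho g/N$ with $N(y)=p(\rho g)$. Under $Q_S$ the variable $x$ has law $p$, so $\pi_0(N)=p(\rho)=1$. Put $K=-p(\log g)$ and $I=p(g\log g)$. Then
$$\gamma_i=\delta+K+\log N,\qquad d_i=(\log\rho+\delta)+\log g+K .$$
The term in parentheses has mean zero under $Q_S$. It follows that
$$Q_S[\gamma_i-\kappa d_i]-\delta=\pi_0\big[(1-\kappa)K-\kappa I-(N-1-\log N)\big].\tag{6}$$
We bound the last two terms by multiples of $K$, for each $y$.

Write $K=p(\phi(\log g))$ and $I=p(\psi(\log g))$, where $\psi(u)=ue^u-e^u+1$. For $u\le0$ we have $\psi(u)\le\phi(u)$. For $u\ge0$ we have $\psi(u)\le e^{u/3}\phi(u)$. Indeed, comparison of Taylor coefficients reduces this to
$$(k-1)3^k+3k+1\le4^k\qquad(k\ge2),$$
which is an equality for $k=2,3,4$ and follows by induction from $k=4$. The oscillation of $\log g$ in $x$ is at most $2T$ and $p(g)=1$, so $\log g\le2T$. Thus
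$$I\le e^{2T/3}K.\tag{7}$$

Next write $\rho=(\inf\rho)(1+\beta r)$, with $\beta=e^T-1$ and $0\le r\le1$. Put $r_0=p(r)$ and $r_1=p(gr)$, so that $N=(1+\beta r_1)/(1+\beta r_0)$. If $r_0$ is $0$ or $1$, then $N=1$. Otherwise the log-sum inequality gives
$$K\ge r_0\log\frac{r_0}{r_1}+(1-r_0)\log\frac{1-r_0}{1-r_1}=\int_{r_0}^{r_1}\frac{v-r_0}{v(1-v)}\,dv,$$
while
$$N-1-\log N=\int_{r_0}^{r_1}\frac{\beta^2(v-r_0)}{(1+\beta r_0)(1+\beta v)}\,dv .$$
With $w=1+\beta v$,
$$\frac{\beta^2v(1-v)}{1+\beta v}=e^T+1-w-\frac{e^T}{w}\le(e^{T/2}-1)^2.$$
Therefore
$$N-1-\log N\le(e^{T/2}-1)^2K.\tag{8}$$

For $T\le1/2$, convexity gives $e^{T/2}-1\le0.57\,T$, and so
$$(e^{T/2}-1)^2\le0.163\,T\le\tanh(T/6)\le\frac{1-e^{-T/3}}{1+e^{-T}}\le1-\kappa(1+e^{2T/3}).$$
Together with (7) and (8), this shows that the integrand in (6) is nonnegative. This proves (5).

Now let $S$ be arbitrary and remove the conditioning. The hypothesis gives
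$$C\ge\kappa L(S)+\kappa Q_S[Z-Z_S]+\sum_iQ_S[\gamma_i-\kappa d_i].$$
Use (5) for $i\notin S$. For $i\in S$ use (4), with $S\setminus\{i\}$ in place of $S$. By the first inequality of (2), applied conditionally on the variables outside $S$, the terms $E[p(\rho\log\rho)]$ for $i\in S$ add up to at most $Q_S[Z-Z_S]$. Hence
$$C\ge\kappa L(S)+\sum_i\partial_iL(S)-\kappa\sum_{i\in S}\partial_iL(S).$$
By (1) this averages to $(1-\kappa s)L'+\kappa L\le C$. Divide by $(1-\kappa s)^2$ and integrate over $[0,1]$ to obtain
$$\log E[e^Z]-(1-\kappa)E(Z)\le C.\qquad∎$$

We can now prove the main theorem. It says that in a bound on the conditional Laplace transforms, the random quantity $\sum E_i\Delta_i$ can be replaced by $E(R)$ at no cost. The function $R$ may take either sign.

**Theorem 2** *Suppose that $\sum\Delta_i\le R$. Let $\lambda\ne0$, $A\ge0$ and $C$ be real numbers such that, almost surely,*
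$$\sum_i\log E_i[e^{\lambda(\Delta_i-E_i\Delta_i)}]\le C+A\sum_iE_i\Delta_i.\tag{9}$$
*Then*
$$\Lambda(\lambda)\le C+A\,E(R)\tag{10}$$
*in each of the following cases:*

*(i) $\lambda>0$, or $A=0$;*

*(ii) $\lambda=-t<0$, $-\alpha\le\Delta_i\le1$ for some $\alpha\ge0$, $T=(1+\alpha)t\le1/2$, and $A\le t/(1+e^T)$.*

*Proof.* Since $R-E_iR=\Delta_i-E_i\Delta_i$,
$$J(R)=R-\sum\Delta_i+\sum E_i\Delta_i\ge\sum E_i\Delta_i .$$
For $Z=\lambda R$, inequality (9) therefore gives $\Gamma(Z)\le C+(A/\lambda)J(Z)$. Apply Lemma 1 with $a=A/\lambda$ in case (i), and Lemma 2 with $\kappa=A/t$ in case (ii). ∎

When $\lambda>0$ and the hypotheses hold only up to random errors, the second part of Lemma 1 still gives a bound, in terms of an exponential moment of those errors.

The next theorem identifies the worst case. For a law $\nu$ on $\mathbb R$ with finite mean $\bar\nu$, put $k_\nu(\lambda)=\log\int e^{\lambda(u-\bar\nu)}\,d\nu(u)$. For a convex set $\mathcal K$ of such laws, put
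$$w_\lambda(\mu)=\sup\{k_\nu(\lambda):\nu\in\mathcal K,\ \bar\nu\le\mu\}.$$

**Theorem 3** *Suppose that $\sum\Delta_i\le R$ and that, almost surely,*
$$\nu_X=\frac1n\sum_i\operatorname{Law}(\Delta_i\mid X^{-i})\in\mathcal K .$$
*Then for every $\lambda>0$,*
$$\Lambda(\lambda)\le n\,w_\lambda(E(R)/n).\tag{11}$$
*The same holds for $\lambda=-t<0$ if $-\alpha\le\Delta_i\le1$, $T=(1+\alpha)t\le1/2$, and $w_\lambda$ has right derivative at most $t/(1+e^T)$ at $E(R)/n$.*

*The right side of (11) is the supremum of $\Lambda(\lambda)$ over shifted sums of $n$ independent variables with a common law $\nu\in\mathcal K$, where $\bar\nu\le E(R)/n$. No smaller bound in terms of $n$, $\mathcal K$ and $E(R)$ is possible.*

*Proof.* The map $\nu\mapsto k_\nu(\lambda)=\log\int e^{\lambda u}d\nu-\lambda\bar\nu$ is concave. Thus $w_\lambda$ is concave and nondecreasing, and the left side of (9) is at most
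$$nk_{\nu_X}(\lambda)\le nw_\lambda(\bar\nu_X).$$
Let $\mu=E(R)/n$. We have $n\bar\nu_X=\sum E_i\Delta_i$, so $E(\bar\nu_X)\le\mu$. We may assume $w_\lambda(\mu)<\infty$.

If no law in $\mathcal K$ has mean below $\mu$, then $\bar\nu_X=\mu$ almost surely, and we take $A=0$. Otherwise $\mu$ is interior to the domain of $w_\lambda$, and we take for $A$ the right derivative at $\mu$, which is finite and nonnegative. In both cases
$$w_\lambda(\bar\nu_X)\le w_\lambda(\mu)+A(\bar\nu_X-\mu).$$
This is (9) with $C=nw_\lambda(\mu)-AE(R)$, and Theorem 2 gives (11).

Conversely, let the $X_i$ have law $\nu\in\mathcal K$ with $\bar\nu\le\mu$. Put $R=\sum X_i+n(\mu-\bar\nu)$ and $R_i=R-X_i$. Then $\sum\Delta_i\le R$, $\nu_X=\nu$, $E(R)=n\mu$, and $\Lambda(\lambda)=nk_\nu(\lambda)$. ∎

The restriction on $A$ in Theorem 2(ii) cannot be relaxed.

**Theorem 4** *Let $\alpha\ge0$, $t>0$, $T=(1+\alpha)t$ and $A>t/(1+e^T)$. For every $M$ there are $n$, $X$, $R$, $R_i$ and $C$ such that $-\alpha\le\Delta_i\le1$, $\sum\Delta_i\le R$, and (9) holds with $\lambda=-t$, but*
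$$\Lambda(-t)\ge C+AE(R)+M.$$

*Proof.* We add a logarithmic spike to a sum. The idea comes from the classical fact that, for each $q>1$, positive superharmonic functions in high dimension need not be locally in $L^q$.

Put $\kappa=A/t$, so that $\kappa e^T>1-\kappa$. Choose $T'\in(0,T)$ close to $T$, and then $p_0>0$ small, so that
$$p_1=\frac{p_0e^{T'}}{1-p_0+p_0e^{T'}}\quad\text{satisfies}\quad\kappa p_1>(1-\kappa)p_0 .$$
Then $b=(1+\kappa)p_1-(1-\kappa)p_0$ exceeds $p_1$. Fix $p_1<b_-<b<b_+$ and an integer $d$ with $c=d(b_--p_1)-2b_+>0$.

Let $X_i\in\mathbb R^d$ be zero with probability $1-p_0$, and otherwise uniform on $\{-1,1\}^d$. Put
$$Z^0=T'\,\#\{i:X_i\ne0\},\qquad y=\frac1{\sqrt n}\sum X_i,\qquad \Sigma=\frac1n\sum X_iX_i^{\top}.$$
Tilting by $e^{Z^0}$ replaces $p_0$ by $p_1$. We write $\tilde E$ for the tilted expectation. Let $\mathrm I$ be the identity matrix, and set
$$B_\pm(\Sigma)=(p_1-(1-\kappa)p_0)\,\mathrm I\pm\kappa\Sigma .$$
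Since $B_+(p_1\mathrm I)=b\,\mathrm I$, there is a smooth compactly supported function $\chi$ on symmetric matrices such that $0\le\chi\le1$, $\chi(p_1\mathrm I)=1$, $\chi(p_0\mathrm I)=0$, and $b_-\mathrm I\le B_+\le b_+\mathrm I$ on its support. Let $\zeta$ be smooth and compactly supported on $\mathbb R^d$, and equal to $1$ on the unit ball. For $0<\eta\le1$ define
$$z(y)=-\tfrac d2\,\zeta(y)\log(\eta+|y|^2),\qquad U=\chi(\Sigma)^2z(y),\qquad Z=Z^0+U.$$

Put $C_0=\log E[e^{Z^0}]-(1-\kappa)E(Z^0)$. From the definitions,
$$\Gamma(Z)+\kappa J(Z)-C_0=\kappa U+\sum_i\Big[\log\tilde E_ie^U-U-(1-\kappa)(E_iU-U)\Big].\tag{12}$$
Replacing $X_i$ by $x$ changes $y$ by $(x-X_i)/\sqrt n$ and $\Sigma$ by $(xx^\top-X_iX_i^\top)/n$. Under $E_i$ and $\tilde E_i$ the vector $x$ is centered, with covariance $p_0\mathrm I$ and $p_1\mathrm I$ respectively. By Taylor's formula, with $\nabla$ acting on $y$, the right side of (12) equals
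$$\frac{p_1}2|\nabla U|^2+\frac12\operatorname{tr}(B_+\nabla^2U)+\kappa(U-y\cdot\nabla U)+\langle B_-,\partial_\Sigma U\rangle+O(n^{-1/2}).\tag{13}$$
For fixed $\eta$ the error is uniform over all values of $X$, because $U$ is smooth with compact support.

For $|y|\ge1$ the four main terms in (13) are bounded uniformly in $\eta$. For $|y|\le1$ put $r=\eta+|y|^2\le2$. There
$$\nabla z=-\frac{d\,y}{r},\qquad \nabla^2z=-\frac{d\,\mathrm I}{r}+\frac{2d\,yy^\top}{r^2}.$$
So the first two terms total at most $-cd\chi^2/(2r)$. The next two total at most $c'\chi(1+|\log r|)$, with $c'$ independent of $\eta$. Maximizing over the value of $\chi$ bounds the sum of all four by $c'^2r(1+|\log r|)^2/(2cd)$, which is bounded on $(0,2]$. Hence there is a constant $c_1$, independent of $\eta$, such that for $n\ge n(\eta)$,
$$\Gamma(Z)+\kappa J(Z)\le C:=C_0+c_1.\tag{14}$$

On the other hand, let $G$ be a centered Gaussian vector with covariance $p_1\mathrm I$. The law of large numbers and the central limit theorem give, as $n\to\infty$,
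$$\log E[e^Z]-(1-\kappa)E(Z)-C_0=\log\tilde E[e^U]-(1-\kappa)E(U)\longrightarrow\log E[e^{z(G)}].$$
The limit tends to infinity as $\eta\to0$, because $|y|^{-d}$ is not integrable at the origin. For small $\eta$ and large $n$, the function $R=-Z/t$ therefore satisfies $\Lambda(-t)\ge C+AE(R)+M$.

Define $R_i=E_iR-(\gamma_i-C/n)/A$, with $\gamma_i$ computed from $Z$. Then (9) is an equality, and (14) is equivalent to $\sum\Delta_i\le R$. Uniformly in $i$ and $X$, the increment $\Delta_i$ differs from $-(T'/t)\mathbf 1\{X_i\ne0\}$ by a common constant plus $O(n^{-1/2})$. For large $n$ all increments thus lie in one interval of length $1+\alpha$.

To move this interval by $u$, add $nu$ to $R$, add $(n-1)u$ to each $R_i$, and subtract $Anu$ from $C$. This preserves the other assertions, so we may take the interval to be $[-\alpha,1]$. ∎

## Applications

We first return to the setting of Theorem 1, where only the range of the increments is known. Here no restriction on $\lambda$ is needed. Write $k_q(u)=\log(1-q+qe^u)-qu$, and put $p=(E(R)+n\alpha)/(n(1+\alpha))$. The following bound extends the binomial comparison that Hoeffding [7] used for sums.

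**Corollary 1** *If $-\alpha\le\Delta_i\le1$ and $\sum\Delta_i\le R$, then for every real $\lambda$,*
$$\Lambda(\lambda)\le n\max_{0\le q\le\min(p,1)}k_q((1+\alpha)\lambda).$$
*For each $\lambda$, equality holds for a shifted sum of independent $\{-\alpha,1\}$-valued variables, which need not be nonnegative.*

*Proof.* Among laws on $[-\alpha,1]$ with a given mean, the one carried by the endpoints maximizes $k_\nu$. The case $\lambda>0$ and the equality statement thus follow from Theorem 3.

Let $(1+\alpha)\lambda=-t<0$. The function $q\mapsto k_q(-\tau)$ is maximal at $q_\tau=(1-e^{-\tau})^{-1}-\tau^{-1}$, which increases from $q_0=1/2$ to $1$. If $p\ge q_t$, use Theorem 2 with $A=0$. Otherwise let $t_0$ be the least $\tau\ge0$ with $q_\tau\ge p$. On $(t_0,t]$ we use the entropy method, as in [1].

Put $Y=(R+n\alpha)/(1+\alpha)$ and $D_i=(\Delta_i+\alpha)/(1+\alpha)$, so that $0\le D_i\le1$ and $\sum D_i\le Y$. Let
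$$G(\tau)=\log E[e^{-\tau Y}],\qquad G_0(\tau)=n\log(1-p+pe^{-\tau}),\qquad p_\tau=-G_0'(\tau)/n .$$
Let $\tilde E$ denote expectation after tilting by $e^{-\tau Y}$. The second inequality of (2) gives
$$\tau G'-G\le\sum_i\tilde E\big[\log\tilde E_ie^{\tau D_i}-\tau\tilde E_iD_i\big]\le\sum_i\tilde E\big[k_{\tilde E_iD_i}(\tau)\big].$$
Bound the concave function $q\mapsto k_q(\tau)$ by its tangent at $p_\tau$. Since $p\le q_\tau$, the slope of this tangent is
$$\beta=(e^\tau-1)(1-p+pe^{-\tau})-\tau\ge\frac{4\sinh^2(\tau/2)}\tau-\tau\ge0 .$$
We also have $\sum\tilde E(D_i)\le-G'$ and $nk_{p_\tau}(\tau)=\tau G_0'-G_0$. Therefore $W=G-G_0$ satisfies $(\tau+\beta)W'\le W$, and $W/\tau$ is nonincreasing wherever it is positive.

If $t_0>0$, then $W(t_0)\le0$ by the case already treated. If $t_0=0$, then $W/\tau\to0$ at zero. In either case $W(t)\le0$, which gives $\Lambda(\lambda)\le nk_p(-t)$. ∎

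Since $k_q(u)<q\phi(u)$ for $q>0$ and $u\ne0$, Markov's inequality recovers and improves both bounds of Theorem 1. Since $k_q(u)\le u^2/8$, the result is also never weaker than McDiarmid's bound $e^{-2\epsilon^2/(n(1+\alpha)^2)}$.

The dependence on $n$ disappears when the negative increments are controlled on average. Suppose that $\alpha>0$ and that, in addition to the hypotheses of Corollary 1, $\sum E_i(\Delta_i)_-\le b$. The left side of (9) is always at most $\sum E_i\phi(\lambda\Delta_i)$. By convexity,
$$\phi(\lambda u)\le\phi(\lambda)u_++\alpha^{-1}\phi(-\alpha\lambda)u_-\qquad(-\alpha\le u\le1).$$
So Theorem 2 applies with $A=\phi(\lambda)$. In case (ii) we have $A/t\le t/2\le1/4<1/(1+e^{1/2})$. We obtain
$$\Lambda(\lambda)\le(E(R)+b)\,\phi(\lambda)+\frac b\alpha\,\phi(-\alpha\lambda),\qquad\lambda\ge-\frac1{2(1+\alpha)}.\tag{15}$$

For example, let $R=\max_{f\in\mathcal F}|\sum\sigma_if(x_i)|$ be the unnormalized Rademacher statistic of a finite class of $[-1,1]$-valued functions. Here the $x_i$ are identically distributed and $X_i=(x_i,\sigma_i)$. Let $R_i$ omit the $i$-th term. As in [8], $|\Delta_i|\le1$ and $\sum\Delta_i\le R$. Also $\Delta_i\ge\pm\sigma_if(x_i)$, where the sign and $f$ are those attaining $R_i$. We may thus take $2b=n\max_fE|f(x_1)|$, and (15) becomes
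$$\Lambda(\lambda)\le E(R)\,\phi(\lambda)+2b(\cosh\lambda-1),\qquad\lambda\ge-1/4 .$$
For a class of indicator functions, $2b$ is the weak variance. The variance factor is then $2b+E(R)$, compared with $2b+2E(R)$ in [5, 9].

Next consider the hypotheses of Bousquet [5]. These are $\sum\Delta_i\le R$ and $Y_i\le\Delta_i\le1$, where the variables $Y_i$ satisfy
$$Y_i\le u\le1,\qquad E_iY_i\ge0,\qquad \sum E_iY_i^2\le\sigma^2.$$
He proves $\Lambda(\lambda)\le v\phi(\lambda)$ for $\lambda>0$, where $v=\sigma^2+(1+u)E(R)$. The laws of a variable $\Delta\le1$ that admits such a minorant $Y$, with $E(Y^2)\le\sigma^2/n$, form a convex set. Theorem 3 therefore gives the best possible bound on $\Lambda(\lambda)$ for every $n$ and $\lambda>0$.

For an explicit form, note that $\Delta_i^2-Y_i^2\le(1+u)(\Delta_i-Y_i)$. Hence
$$\sum E_i\Delta_i^2\le\sigma^2+(1+u)\sum E_i\Delta_i.\tag{16}$$
A law $\nu$ on $(-\infty,1]$ with $\bar\nu\ge0$ has $k_\nu(\lambda)\le\log(1+\phi(\lambda)\operatorname{Var}\nu)$. So (11) implies $\Lambda(\lambda)\le n\log(1+v\phi(\lambda)/n)$, which is already below Bousquet's bound.

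We also obtain a lower tail bound under these hypotheses, if in addition $\Delta_i\ge-\alpha$ with $\alpha>0$. Then $\phi(-t\Delta_i)\le\Delta_i^2\phi(\alpha t)/\alpha^2$, and (16) gives (9) with
$$C=\frac{\sigma^2\phi(\alpha t)}{\alpha^2},\qquad A=\frac{(1+u)\phi(\alpha t)}{\alpha^2}\le t^2e^{\alpha t}.$$
For $(1+\alpha)t\le1/3$ we have $A/t\le te^{1/3-t}\le1/3<1/(1+e^{1/3})$, so Theorem 2(ii) applies. Taking $t=\alpha^{-1}\log(1+\alpha\epsilon/v)$ yields
$$P(R\le E(R)-\epsilon)\le\exp\Big(-\frac v{\alpha^2}\,h\Big(\frac{\alpha\epsilon}v\Big)\Big),\qquad0<\epsilon\le\frac v{3(1+\alpha)} .$$
If $R\ge0$, as in Theorem 1, and $E(R)\le v/(3(1+\alpha))$, this covers the entire lower tail. The bound of Klein and Rio [9] has $3$ in place of $\alpha$. It holds for all $\epsilon$, but concerns only suprema of centered $[-1,1]$-valued processes.

In particular, the result applies to the signed error deviance $R=\max_f\sum(e(f)-f(x_i))$ of a finite class of $[0,1]$-valued losses, where the $x_i$ are identically distributed and $e(f)=Ef(x_1)$. Take $Y_i=e(f)-f(x_i)$, with $f$ attaining $R_i$. Then $\alpha=1-\min e(f)$, $u=\max e(f)$ and $\sigma^2=n\max\operatorname{Var}f(x_1)$.

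Finally, Theorem 2 covers unbounded increments. Let $\sum\Delta_i\le R$, and put $U=\sigma^2+K\sum E_i\Delta_i$ with $K\ge0$. Suppose that for some $c>0$, almost surely,
$$\sum E_i\Delta_i^2\le U,\qquad\sum E_i(\Delta_i)_+^k\le\tfrac12k!\,c^{k-2}U\quad(k\ge3).$$
Then $\sum E_i\phi(\lambda\Delta_i)\le U\lambda^2/(2(1-c\lambda))$ for $0<\lambda<1/c$. Theorem 2 gives the same bound for $\Lambda(\lambda)$, with $U$ replaced by $v=\sigma^2+KE(R)$. Thus for all $\epsilon>0$,
$$P(R\ge E(R)+\epsilon)\le\exp\Big(-\frac{\epsilon^2}{2(v+c\epsilon)}\Big),$$
which is Bernstein's inequality with the constants it has for sums.
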